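# Finding a Stable Outcome in Polymatroid Intersection with Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two problems on a pair of polymatroids have strongly polynomial algorithms: the stable allocation problem of Iwata and Yokoi, in which the two sides cannot pay each other, and weighted polymatroid intersection, in which they can do so freely. We study a common generalization in which each of the $n$ elements has its own Pareto frontier of payoffs. We show that an exact stable outcome can be found by repeatedly computing stable allocations without payments.

Our main algorithm handles arbitrary real rank functions and nonlinear frontiers whose slopes have magnitude between $1/\Gamma$ and $\Gamma$. Given oracles for the frontiers and their inverses, it finds the stable outcome that is optimal for one side with $O(n^5\log 2\Gamma)$ stable allocation computations of polynomial size. This bound involves neither the rank values nor a precision parameter. We deduce a strongly polynomial algorithm for finding a stable outcome when the frontiers are polygonal, possibly with horizontal and vertical pieces, and their slopes have polynomially many bits. This covers the Fujishige–Tamura market with bounded side payments for valuations that are linear on polymatroids.

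A second algorithm handles all continuous strictly decreasing frontiers when the ranks are integers at most $L$. It uses $O(n^2L^2)$ stable allocation computations, and so is strongly polynomial for matroids in the same oracle model.

## 1 Introduction

The marriage model of Gale and Shapley [17] and the assignment game of Shapley and Shubik [23] differ in whether partners can pay each other. Both have been carried over to the polymatroid intersection of Edmonds [10]. The assignment game becomes weighted polymatroid intersection, which is solvable in strongly polynomial time [14]. The marriage model becomes the stable allocation problem, for which Iwata and Yokoi [20] gave a strongly polynomial algorithm.

Neither result applies when payments are possible but are bounded, taxed, or valued nonlinearly. There is then no common objective to maximize, and there is a continuum of contracts to propose. This paper shows that the algorithm of Iwata and Yokoi nevertheless solves large classes of such markets exactly.

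**Problem Description** Let $(E,h)$ and $(E,f)$ be polymatroids with $n=|E|$, representing two sides H and F. Thus $h$ and $f$ are monotone submodular functions that vanish on $\emptyset$. We assume that every singleton has positive rank in both, since other elements cannot be used. For $w\in\mathbf R^E$, put

$$\mathbf P(h)=\{\,y\in\mathbf R^E_+\mid \forall A\subseteq E:\ y(A)\le h(A)\,\},\qquad \mathbf D_h(w)=\arg\max\{\,\langle w,y\rangle\mid y\in\mathbf P(h)\,\}.$$

Each $e\in E$ has a *frontier* $C_e\subseteq\mathbf R^2$, the boundary of the set of payoff pairs that H and F can obtain from one unit of $e$. We consider two kinds.

- A *regular* frontier is the graph of a continuous strictly decreasing bijection $\varphi_e:\mathbf R\to\mathbf R$. It has *distortion at most* $\Gamma\ge1$ if $|s-t|/\Gamma\le|\varphi_e(s)-\varphi_e(t)|\le\Gamma|s-t|$ for all $s,t$.
- A *polygonal* frontier is a chain of segments with rational vertices $(p_0,q_0),\dots,(p_k,q_k)$, where $p_0\le\dots\le p_k$ and $q_0\ge\dots\ge q_k$. It is continued by a ray going left from the first vertex and a ray going down from the last. It has *slope size at most* $K$ if every piece is parallel to a nonzero integer vector with entries at most $K$ in absolute value.

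**Definition 1.1.** A *stable outcome* is a triple $(x,p,q)$ of vectors in $\mathbf R^E$ such that $x\in\mathbf D_h(p)\cap\mathbf D_f(q)$ and $(p(e),q(e))\in C_e$ for every $e\in E$. It is *H-optimal* if $p\ge p'$ for every stable outcome $(x',p',q')$. ■

In a labor market, $E$ is the set of worker-firm pairs, $x(e)$ is the amount of labor, and the position on $C_e$ is the wage rate. The worker gains from additional units of $e$ only at a payoff above $p(e)$, and the firm only at a payoff above $q(e)$. No feasible terms offer both.

If $C_e$ is the line $p+q=w(e)$, the definition is the weight splitting condition [13] for a common independent vector of maximum weight.

At the other extreme, let each $C_e$ be polygonal with a single vertex $(w_{\rm H}(e),w_{\rm F}(e))$, where $w_{\rm H}$ and $w_{\rm F}$ are positive and injective. Then $p\le w_{\rm H}$ and $q\le w_{\rm F}$, and one of the two is tight at each $e$. If $p(e)=w_{\rm H}(e)$, then H can increase $x(e)$ neither alone nor at the expense of an element with smaller $w_{\rm H}$. The same holds for F, so $x$ is a stable allocation in the sense of [20].

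Between these cases, a single segment of slope $-1$ describes a wage with lower and upper bounds.

**Our Contribution** We count arithmetic operations, comparisons, and evaluations of $h$, $f$, $\varphi_e$, and $\varphi_e^{-1}$ as unit steps. We prove three results.

1. For arbitrary real ranks and regular frontiers of distortion at most a given $\Gamma$, an exact H-optimal stable outcome can be found in time polynomial in $n$ and $\log\Gamma$ (Theorem 5.3).
2. For arbitrary real ranks and polygonal frontiers with $m$ vertices in total and slope size at most $K$, a stable outcome can be found in time polynomial in $m$ and $\log K$ (Theorem 6.1). Bounded wages have $K=1$, so that case is strongly polynomial.
3. For integer ranks at most $L$ and arbitrary regular frontiers, an exact H-optimal stable outcome can be found in time polynomial in $n$ and $L$ (Theorem 7.2).

The first two bounds are independent of the quantities traded and of the size of the payoffs. The first and third give exact solutions although the frontiers need not be piecewise linear or even algebraic. We have not obtained a polynomial bound when both the ranks and the slopes are unrestricted.

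The main algorithm restricts each frontier to a finite menu of contracts. A stable allocation for the menus leaves a gap on each element between the price H asks and the price F bids. Bisecting these gaps approximates the true prices. We then read prices from a spanning tree of the exchange graph of the allocation. Their error is governed by a quantity that strictly decreases and can take only $O(n^2)$ values.

**Related Stable Matching Models** The model of [20] unifies stable allocations in bipartite networks [4] and matroid kernels [12]. Eriksson and Karlander [11] combined the marriage and assignment models in one market. Fujishige and Tamura [16] allowed bounded side payments and M$^\natural$-concave valuations, and gave a pseudopolynomial algorithm. Our second result treats the linear valuations of their model, with real quantities allowed. We know of no earlier strongly polynomial algorithm for this case, even on bipartite networks.

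Regular frontiers in one-to-one markets form the model of Demange and Gale [8]. Alaei, Jain, and Malekian [1] compute its extreme equilibria by a recursion over exponentially many submarkets. They also show that an ascending auction can change its demand structure infinitely often. Algorithms for explicit piecewise linear utilities with unit demand appear in [2, 9]. Balkanski, En, and Faenza [5] treat gross substitutes under a separability assumption on transfers.

Closest to our third result, Aziz [3, Appendix E] showed that polynomially many utility queries determine the buyer-optimal assignment for nonlinear utilities. That bound concerns queries. Ours bounds the running time and holds for any two matroids.

**Related Algorithms** Discretizing wages and passing to a limit goes back to Crawford and Knoer [7]. Huang and Kobayashi [18] relate an auction algorithm for matroid intersection to matroid kernels.

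Chen and Daskalakis [6] approximate fixed points of $\ell_1$-nonexpansive maps in time polynomial in the dimension and the number of bits of accuracy. They produce one interval per coordinate, at least one of which contains the corresponding coordinate of the solution. Lemma 4.1 is a counterpart of that principle, with the intervals supplied by a stable allocation. Our removal of the precision parameter is in the spirit of Tardos [24]. The analysis in Section 7 uses the potential of the perceptron convergence proof [22].

**Organization** Section 2 develops a comparison lemma and the link with stable allocations. Section 3 presents the main algorithm. Section 4 proves proximity estimates, from which Section 5 derives correctness and complexity. Sections 6 and 7 treat polygonal frontiers and unbounded distortion.

## 2 Exchangeability and Prices

Adjoin a new element $o$ and put $\bar E=E\cup\{o\}$. Every weight vector $w\in\mathbf R^E$ is extended by $w(o)=0$. We write $\chi_u$ and $\chi_S$ for characteristic vectors in $\mathbf R^E$, with $\chi_o=\mathbf 0$, and $\|\cdot\|$ for the maximum norm. An expression such as $\{w>\theta\}$ denotes a subset of $E$. For $y\in\mathbf P(h)$, define

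$$A_h(y)=\{\,(u,v)\in\bar E\times\bar E\mid \exists\alpha>0:\ y+\alpha(\chi_u-\chi_v)\in\mathbf P(h)\,\}.$$

Extend $h$ to $\bar E$ by giving rank $h(E)+f(E)$ to every set containing $o$. Then $\mathbf P(h)$ is the projection of the base polytope of this extension. An ordering of $\bar E$ defines a *greedy vector*, which assigns to each element its marginal rank over its predecessors. We use three standard facts [15], for $h$ and likewise for $f$.

**(G1)** The relation $A_h(y)$ is reflexive and transitive. If $(u,o)\notin A_h(y)$, then $A=\{v\mid (u,v)\in A_h(y)\}$ satisfies $y(A)=h(A)$.

**(G2)** We have $y\in\mathbf D_h(w)$ if and only if $w(u)\le w(v)$ for all $(u,v)\in A_h(y)$.

**(G3)** The vertices of $\mathbf D_h(w)$ are the greedy vectors of the orderings in which $w$ is nonincreasing.

The next lemma is a form of the familiar substitutes property of polymatroids.

**Lemma 2.1 (Comparison).** Let $y\in\mathbf D_h(w)$, $y'\in\mathbf D_h(w')$, and $\theta\ge0$. Then $S=\{w-w'>\theta\}$ satisfies $y(S)\ge y'(S)$.

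*Proof.* By (G3), we may assume that $y$ and $y'$ are the greedy vectors of orderings $\sigma$ and $\sigma'$ sorted by $w$ and $w'$. If $v\in\bar E\setminus S$ precedes $e\in S$ in $\sigma$, then
$$w'(v)\ge w(v)-\theta\ge w(e)-\theta>w'(e),$$
so $v$ also precedes $e$ in $\sigma'$.

Transform $\sigma$ into $\sigma'$ by swapping adjacent elements that are in the wrong order. A swap changes only the two components involved and preserves their sum. By submodularity, it does not increase the component of the element that moves later. When exactly one of the two elements is in $S$, that element is the one that moves later. Hence the sum over $S$ never increases. □

### 2.1 Perturbation

Except in Section 6, all frontiers are regular. We call the payoff to H the *price*, and write $\varphi(p)=(\varphi_e(p(e))\mid e\in E)$.

For $\varepsilon\ge0$, an *$\varepsilon$-relaxed outcome* is a triple $(x,a,b)$ with
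$$x+\varepsilon\mathbf 1\in\mathbf D_h(a),\qquad x\in\mathbf D_f(\varphi(b)).$$
The *spread* $I_e$ of $e$ is the closed interval with endpoints $a(e)$ and $b(e)$. If $a=b$, we call $(x,a)$ an *$\varepsilon$-equilibrium*. Stable outcomes correspond to $0$-equilibria.

Define $\varepsilon_0$ so that $n\varepsilon_0$ is the least positive number of the form $y(S)-z(S)$, where $S\subseteq E$ and $y,z$ are vertices of $\mathbf P(h),\mathbf P(f)$, respectively. Each $h(A)$ with $A\ne\emptyset$ has this form. Thus $\varepsilon<\varepsilon_0$ implies
$$\varepsilon|A|<h(A)\qquad(\emptyset\ne A\subseteq E).\tag{1}$$

**Lemma 2.2.** Let $(x,a,b)$ be an $\varepsilon$-relaxed outcome and $(x^*,p^*)$ an $\varepsilon^*$-equilibrium, where $0\le\varepsilon<\varepsilon_0$ and $0<\varepsilon^*<\varepsilon_0$. Put $q^*=\varphi(p^*)$ and let $\theta,\theta'\ge0$.

**(a)** If $S=\{a-p^*>\theta\}=\{q^*-\varphi(b)>\theta'\}$, then $S=\emptyset$.

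**(b)** If $\varepsilon>0$ and $S=\{p^*-a>\theta\}=\{\varphi(b)-q^*>\theta'\}$, then $S=\emptyset$.

*Proof.* For (a), take a vertex $y$ of $\mathbf D_h(p^*)$ maximizing $y(S)$ and a vertex $z$ of $\mathbf D_f(q^*)$ minimizing $z(S)$. Comparing with $x^*$ gives $y(S)-z(S)\ge\varepsilon^*|S|$. Lemma 2.1 gives $y(S)\le x(S)+\varepsilon|S|$ and $z(S)\ge x(S)$. Hence
$$\varepsilon^*|S|\le y(S)-z(S)\le\varepsilon|S|.$$
For nonempty $S$, this contradicts the definition of $\varepsilon_0$.

For (b), let $y$ minimize and $z$ maximize. The same reasoning gives $\varepsilon|S|\le y(S)-z(S)\le\varepsilon^*|S|$, with the same contradiction. □

### 2.2 Contracts

Consider two polymatroids on a common ground set of size $N$, each with a total order. Say that an element is *blocked* in one of them if its component can be increased neither alone nor at the expense of a lower-ranked element. A *stable allocation* is a common independent vector at which every element is blocked in at least one of the two.

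Iwata and Yokoi [20, Theorems 5.9 and 6.6] find a stable allocation with $O(N^3)$ computations of saturation and exchange capacities. Each of these is a submodular function minimization.

A *contract* for $e$ is a triple $c=(e,l,r)$ with $l\le r$. It promises $r$ to H and $\varphi_e(l)$ to F. Contracts with $l<r$ promise more than is feasible, and are used only in Section 7.

**Lemma 2.3.** Let $0<\varepsilon<\varepsilon_0$. Given a finite list of contracts and a capacity $\eta\in(0,\infty]$, one stable allocation computation yields amounts $\hat x(c)\in[0,\eta]$ and an $\varepsilon$-relaxed outcome $(x,a,b)$. Here $x(e)$ is the total amount of the contracts for $e$, and the following hold.

**(C1)** If $a(e)<b(e)$, every contract $c=(e,l,r)$ with $l<b(e)$ and $r>a(e)$ has $\hat x(c)=\eta$.

**(C2)** If $a(e)>b(e)$, then $x(e)>0$, and every contract $c=(e,l,r)$ with $\hat x(c)>0$ has $l\le b(e)$ and $r\ge a(e)$.

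*Proof.* Give amount zero to every contract that promises a nonpositive payoff to either side. The ground set consists of the other contracts and one extra element $e^\circ$ for each $e\in E$. For a nonnegative vector $\hat x$ on this set, let $x(e)$ be the total amount of the contracts for $e$, and put $y(e)=x(e)+\hat x(e^\circ)$.

The first polymatroid is defined by $y\in\mathbf P(h)$. The second is defined by $x\in\mathbf P(f)$, $\hat x(c)\le\eta$, and $\hat x(e^\circ)\le\varepsilon$. These are polymatroids because parallel extension, direct sum, and imposing upper bounds preserve that property. Both orders put the extra elements first, followed by the contracts in nonincreasing order of the payoff to that side. Let $\hat x$ be a stable allocation.

If $\hat x(e^\circ)<\varepsilon$, then $e^\circ$ is blocked in the first polymatroid. It then lies in a tight set consisting of extra elements, contrary to (1). Hence $y=x+\varepsilon\mathbf 1$.

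For $v\in E$, let $\pi(v)$ be the least payoff to H among the contracts for $v$ with positive amount, or $\infty$ if there is none. Put $\pi(o)=0$ and
$$a(u)=\min\{\,\pi(v)\mid (u,v)\in A_h(y)\,\}\qquad(u\in\bar E).$$
This is finite by (G1) and (1), and we have $a\ge\mathbf 0$ and $a(o)=0$. Transitivity and (G2) give $y\in\mathbf D_h(a)$. The same construction with $A_f(x)$ and the payoffs to F gives a finite $w\ge\mathbf 0$ with $x\in\mathbf D_f(w)$.

A contract for $e$ with positive amount promises at least $a(e)$ to H and at least $w(e)$ to F. Now suppose that a contract for $e$ promises more than $a(e)$ and more than $w(e)$. It belongs to the ground set, and by the definition of $a$ it is not blocked in the first polymatroid. It is not blocked in the second either, unless its amount is $\eta$. So its amount is $\eta$.

Put $b(e)=\varphi_e^{-1}(w(e))$, except that we put $b(e)=a(e)$ if $x(e)=0$ and $\varphi_e^{-1}(w(e))<a(e)$. The exception only lowers the weights of unused elements, so $x\in\mathbf D_f(\varphi(b))$. Conditions (C1) and (C2) follow from the preceding paragraph. □

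A *menu* for $e$ is a finite set $M_e\subseteq\mathbf R$. Apply Lemma 2.3 with $\eta=\infty$ to the contracts $(e,t,t)$ with $t\in M_e$. Then (C2) gives $a\le b$, and (C1) shows that

$$\text{no point of }M_e\text{ lies in the interior of }I_e\qquad(e\in E).\tag{2}$$

**Lemma 2.4.** There is a vector $p^*$ that is the price vector of an $\varepsilon$-equilibrium for every $\varepsilon\in[0,\varepsilon_0)$. For $\varepsilon\in(0,\varepsilon_0)$ it is the only such vector. Every stable outcome $(x,p,q)$ has $p\le p^*$.

*Proof.* Fix $\varepsilon\in(0,\varepsilon_0)$. The frontier points with two positive coordinates form a bounded set. Hence the vectors $a,b$ constructed above lie in a box that does not depend on the menus. Take menus that subdivide this box ever more finely. By (2), we have $\|a-b\|\to0$, and a convergent subsequence yields an $\varepsilon$-equilibrium.

Apply Lemma 2.2 (a) with $a=b$ and $\theta=\theta'=0$. It shows that the price vector of any equilibrium with parameter in $(0,\varepsilon_0)$ dominates that of any equilibrium with parameter in $[0,\varepsilon_0)$. This gives the uniqueness of $p^*$, its independence of $\varepsilon$, and the last claim. Letting $\varepsilon\to0$ gives a $0$-equilibrium at $p^*$. □

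From now on, $p^*$ denotes this vector and $q^*=\varphi(p^*)$.

## 3 Algorithm

In Sections 3–5, all frontiers have distortion at most $\Gamma$. Put
$$\kappa=2\Gamma^2,\qquad\Lambda=\kappa^n.$$
We fix $\varepsilon\in(0,\varepsilon_0)$ and omit it from the term "relaxed outcome". Section 5 explains how to run the algorithm without knowing $\varepsilon_0$.

Call $x$ *feasible* if $x+\varepsilon\mathbf 1\in\mathbf P(h)$ and $x\in\mathbf P(f)$. By (1), the zero vector is feasible. For a feasible $x$ and a price vector $p$ with $q=\varphi(p)$, define the *violation*

$$\mathrm{viol}(x,p)=\max\Big\{\max_{(u,v)\in A_h(x+\varepsilon\mathbf 1)}\big(p(u)-p(v)\big),\ \max_{(u,v)\in A_f(x)}\big(q(u)-q(v)\big)\Big\}.$$

It is nonnegative, and by (G2) it vanishes exactly when $(x,p)$ is an $\varepsilon$-equilibrium.

Let $G(x)$ be the following graph on $\bar E$. Distinct $u$ and $v$ are joined by an *H-edge* if both $(u,v)$ and $(v,u)$ belong to $A_h(x+\varepsilon\mathbf 1)$. They are joined by an *F-edge* if both belong to $A_f(x)$.

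**Lemma 3.1.** For every feasible $x$, the graph $G(x)$ is connected.

*Proof.* Suppose that $S$ is a component not containing $o$. Then $S$ is a union of equivalence classes of the preorder $A_h(x+\varepsilon\mathbf 1)$. Choose $w$ with $w(o)=0$ that satisfies the inequalities in (G2) and takes distinct values on distinct classes. Then $x+\varepsilon\mathbf 1\in\mathbf D_h(w)$, and all greedy vectors in (G3) have the same sum on each class.

Hence $x(S)+\varepsilon|S|=y(S)$ for a vertex $y$ of $\mathbf P(h)$. Likewise, $x(S)=z(S)$ for a vertex $z$ of $\mathbf P(f)$. This contradicts $0<\varepsilon<\varepsilon_0$. □

Choose any spanning tree of $G(x)$. Let $\mathrm{tree}(x)$ be the vector $p$ that, together with $q=\varphi(p)$, satisfies $p(u)=p(v)$ on the H-edges of the tree and $q(u)=q(v)$ on its F-edges. Starting from $p(o)=q(o)=0$, it is computed with $O(n)$ evaluations of the frontiers and their inverses.

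**Algorithm 1** Find an $\varepsilon$-equilibrium

```
 1: x ← 0;
 2: loop
 3:   p ← tree(x);  ν ← viol(x, p);
 4:   if ν = 0 then return (x, p);
 5:   R ← 3ΓΛν;  Δ ← ν/(12Γ²Λ²);
 6:   M_e ← {p(e) − 2R, p(e) + 2R} for each e ∈ E;
 7:   repeat
 8:     compute a relaxed outcome (x, a, b) for the menus M_e;
 9:     for each e with a(e) < b(e) do
10:       if I_e lies between two consecutive points of M_e
              then add their midpoint to M_e;
11:   until ‖a − b‖ ≤ Δ
12: end loop
```

We call one execution of Lines 5–11 a *phase*.

**Example 3.2.** Two workers compete for one position. Let $E=\{1,2\}$, $h(A)=|A|$, and $f(A)=\min\{1,|A|\}$. Take $\varphi_1(t)=2-t-\frac12\sin t$ and $\varphi_2(t)=1-t$, so that $\Gamma=2$.

Suppose that a phase ends with $x=(1-\varepsilon,\varepsilon)$. Then $G(x)$ consists of the H-edge $\{o,2\}$ and the F-edge $\{2,1\}$. Line 3 obtains $p(2)=0$ and $p(1)=\varphi_1^{-1}(1)$, with violation zero. Thus the algorithm returns the exact prices whether or not they ever appeared on a menu. At the unperturbed allocation $(1,0)$, neither edge would be present. ■

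## 4 Proximity

For $\delta>0$, put $\theta_j=\kappa^j\delta$. The *$\delta$-targets* of $e$ are the $2n$ intervals
$$p^*(e)+[\theta_j/2,\ \theta_j],\qquad p^*(e)-[\theta_j/2,\ \theta_j]\qquad(j=1,\dots,n).$$
Each has length at least $\delta$ and lies within distance $\Lambda\delta$ of $p^*(e)$.

**Lemma 4.1.** Let $(x,a,b)$ be a relaxed outcome, and let $\rho=\max\{\|a-p^*\|,\|b-p^*\|\}$. If $\rho\ge\Lambda\delta$, then the spread of some element contains a $\delta$-target of that element. Consequently, $\rho\le\Lambda\|a-b\|$.

*Proof.* Put $J_e=I_e-p^*(e)$. Assume that some $J_e$ contains a point that is at least $\theta_n=\Lambda\delta$. The case of a point at most $-\theta_n$ is symmetric, using Lemma 2.2 (b).

We claim that each of the $n+1$ windows $W_j=[\theta_j,\Gamma^2\theta_j]$, for $j=0,\dots,n$, meets some $J_e$. Suppose that $W_j$ does not. Let $S$ be the set of elements whose $J_e$ lies above $W_j$. Then $S\ne\emptyset$, and every other $J_e$ lies below $W_j$. In particular, $S=\{a-p^*>\theta_j\}$.

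The distortion bound gives $q^*(e)-\varphi_e(b(e))>\Gamma\theta_j$ for $e\in S$, and $q^*(e)-\varphi_e(b(e))<\Gamma\theta_j$ for $e\notin S$. Thus $S=\{q^*-\varphi(b)>\Gamma\theta_j\}$, contrary to Lemma 2.2 (a).

There are only $n$ elements, so some $J_e$ meets two windows. It therefore contains the gap between two consecutive windows. Since $\Gamma^2\theta_{j-1}=\theta_j/2$, the spread $I_e$ contains a $\delta$-target.

If $\delta>\|a-b\|$, no spread can contain a $\delta$-target, so $\rho<\Lambda\delta$. This proves the last claim. □

**Lemma 4.2.** Let $x$ be feasible.

**(a)** Every $p$ satisfies $\|p-p^*\|\le3\Gamma\Lambda\,\mathrm{viol}(x,p)$.

**(b)** We have $\mathrm{viol}(x,\mathrm{tree}(x))\le3\Gamma\Lambda\,\mathrm{viol}(x,p^*)$.

**(c)** If $(x,a,b)$ is a relaxed outcome, then $\mathrm{viol}(x,p^*)\le2\Gamma\Lambda\|a-b\|$.

*Proof.* **(a):** Let $\nu=\mathrm{viol}(x,p)$. For $u\in\bar E$, put
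$$\tilde p(u)=\min\{\,p(v)\mid(u,v)\in A_h(x+\varepsilon\mathbf 1)\,\},\qquad a(u)=\tilde p(u)-\tilde p(o).$$
Since $p(u)-\nu\le\tilde p(u)\le p(u)$ for all $u\in\bar E$, we have $\|a-p\|\le\nu$. Transitivity and (G2) give $x+\varepsilon\mathbf 1\in\mathbf D_h(a)$.

The same construction on the side of F gives a vector $b$ with $x\in\mathbf D_f(\varphi(b))$ and $\|\varphi(b)-\varphi(p)\|\le\nu$. Then $\|b-p\|\le\Gamma\nu$, so $\|a-b\|\le2\Gamma\nu$. Lemma 4.1 yields $\|p-p^*\|\le\nu+2\Gamma\Lambda\nu\le3\Gamma\Lambda\nu$.

**(b):** Let $p=\mathrm{tree}(x)$, $\nu^*=\mathrm{viol}(x,p^*)$, and $d(u)=|p(u)-p^*(u)|$. On an H-edge $\{u,v\}$ of the tree, we have $|p^*(u)-p^*(v)|\le\nu^*$, and hence $d(v)\le d(u)+\nu^*$. On an F-edge, we have $|q^*(u)-q^*(v)|\le\nu^*$, and hence $d(v)\le\Gamma(\Gamma d(u)+\nu^*)$.

Since $d(o)=0$, induction gives $d(v)\le(\kappa^k-1)\nu^*$ at depth $k$. Thus $\|p-p^*\|\le\Lambda\nu^*$, and
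$$\mathrm{viol}(x,p)\le\nu^*+2\Gamma\|p-p^*\|\le3\Gamma\Lambda\nu^*.$$

**(c):** The weights $a$ and $\varphi(b)$ satisfy the inequalities of (G2) exactly. By Lemma 4.1, they lie within distance $\Gamma\Lambda\|a-b\|$ of $p^*$ and $q^*$, respectively. □

## 5 Correctness and Complexity

**Lemma 5.1.** Each phase executes Line 8 at most $O(n^3\log2\Gamma)$ times.

*Proof.* By Lemma 4.2 (a), we have $\|p-p^*\|\le R$. Put $\delta=\Delta/(2\Lambda)$. Since $\Lambda\delta<R$, every $\delta$-target of $e$ lies strictly between the two initial points of $M_e$. Call the closed intervals between consecutive menu points *cells*.

Consider an iteration with $\|a-b\|>\Delta$. Then $a$ or $b$ is at distance more than $\Lambda\delta$ from $p^*$. By Lemma 4.1, some spread $I_e$ contains a $\delta$-target of $e$. By (2), this spread lies in a cell, which Line 10 bisects. Charge the iteration to that target.

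When a target is charged for the $k$-th time, it lies in a cell of length at most $4R/2^{k-1}$. Its own length is at least $\delta$, so
$$k\le\log_2(8R/\delta)=\log_2(576\,\Gamma^3\Lambda^4)=O(n\log2\Gamma).$$
There are $2n^2$ targets, and they are fixed throughout the phase. □

**Lemma 5.2.** Algorithm 1 stops after at most $n(n+1)$ phases.

*Proof.* Let $x$ and $x'$ be the allocations before and after a phase. Lemma 4.2 (b) gives $0<\nu\le3\Gamma\Lambda\,\mathrm{viol}(x,p^*)$. Lemma 4.2 (c) then gives
$$\mathrm{viol}(x',p^*)\le2\Gamma\Lambda\Delta=\frac{\nu}{6\Gamma\Lambda}\le\frac12\,\mathrm{viol}(x,p^*).$$
So the values of $\mathrm{viol}(x,p^*)$ at the starts of the phases are positive and strictly decreasing. Each equals $|p^*(u)-p^*(v)|$ or $|q^*(u)-q^*(v)|$ for two distinct elements $u,v\in\bar E$. There are at most $n(n+1)$ such numbers. □

**Theorem 5.3.** Let $h$ and $f$ be real-valued rank functions, and let all frontiers be regular with distortion at most a given $\Gamma$. An H-optimal stable outcome can be found with $O(n^5\log2\Gamma)$ stable allocation computations, each on $O(n^4\log2\Gamma)$ elements. The total number of arithmetic operations and evaluations of $h,f,\varphi_e,\varphi_e^{-1}$ is polynomial in $n$ and $\log\Gamma$. If $h$ and $f$ are integer-valued, the allocation is integral.

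*Proof.* For each $\varepsilon\in(0,\varepsilon_0)$, Lemmas 5.1 and 5.2 bound the number and size of the stable allocation instances. All capacities, including those that determine $A_h$ and $A_f$, can be computed by Iwata's algorithm for submodular function minimization [19]. It uses polynomially many oracle calls, additions, subtractions, and comparisons. Hence the running time has a bound independent of $\varepsilon$. The output is an $\varepsilon$-equilibrium, so its price vector is $p^*$ by Lemma 2.4.

In this implementation, rank values and amounts are only added, subtracted, and compared. Prices depend on them only through the results of comparisons. We can therefore keep $\varepsilon$ as a symbol, store every amount as $s+t\varepsilon$, and compare lexicographically. Any finite initial part of the symbolic run agrees with the real run for all sufficiently small $\varepsilon>0$, so the same time bound holds.

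Write the output as $x^0+\varepsilon x^1$. Letting $\varepsilon\to0$ gives $x^0\in\mathbf D_h(p^*)\cap\mathbf D_f(q^*)$. Thus $(x^0,p^*,q^*)$ is a stable outcome, and it is H-optimal by Lemma 2.4. The components of $x^0$ are integer combinations of rank values, which proves the last claim. □

## 6 Polygonal Frontiers

Horizontal and vertical pieces have infinite distortion. We first replace the vertex coordinates by integers of controlled size, and then tilt the frontiers slightly.

We use the following theorem of Frank and Tardos [14]. Given $d\in\mathbf Q^k$ and a positive integer $U$, one can compute $\bar d\in\mathbf Z^k$ such that $\langle v,d\rangle$ and $\langle v,\bar d\rangle$ have the same sign for every $v\in\mathbf Z^k$ with $\|v\|_1\le U$. Both the bit length of $\bar d$ and the number of operations are polynomial in $k$ and $\log U$.

**Theorem 6.1.** Let $h$ and $f$ be real-valued rank functions. Let the frontiers be polygonal, with $m$ vertices in total and slope size at most a given $K$. A stable outcome can be found with a number of arithmetic operations and rank evaluations polynomial in $m$ and $\log K$. For rational ranks, all intermediate numbers have polynomial size. For integer ranks, the allocation is integral.

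*Proof.* Let $d\in\mathbf Q^{2m}$ list the vertex coordinates. Fix $x\in\mathbf P(h)\cap\mathbf P(f)$ and one piece, a segment or a ray, of each frontier. Consider the condition that $(x,p,q)$ is stable and each $(p(e),q(e))$ lies on the chosen piece. By (G2), this is a linear system
$$B\binom pq\le Nd.\tag{3}$$
It consists of the order constraints of (G2), the equation of each chosen piece, and bounds given by its endpoints. The matrices $B$ and $N$ are integral, and each of their rows has $\ell_1$-norm at most $2K$. Each row of $B$ has at most two nonzero entries.

An extreme ray of the cone $\{\lambda\ge\mathbf 0\mid\lambda^\top B=\mathbf 0\}$ has at most $2n+1$ nonzero entries. By Cramer's rule, it has an integer generator with
$$\|\lambda\|_1\le Y:=(2n+1)(2K)^{2n}.$$
By Farkas' lemma, (3) is feasible if and only if $\lambda^\top Nd\ge0$ for all these generators.

Compute $\bar d$ with $U=2KY$. Sign preservation ensures that $\bar d$ describes polygonal frontiers with the same directions. Put $Z=\|\bar d\|+1$ and $\tau=1/(8KmY)$, and modify each of these frontiers in three steps.

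1. Cut the horizontal ray at first coordinate $-Z$ and the vertical ray at second coordinate $-Z$.
2. Number the vertices of the resulting chain $j=0,1,\dots$, and move vertex $j$ by $(j\tau,-j\tau)$.
3. Attach rays of slope $-1$ at both ends.

The new frontiers are regular with distortion at most $\Gamma=1+2Z/\tau$, and $\log\Gamma$ is polynomial in $m$ and $\log K$. Use Theorem 5.3 to find a stable outcome $(x,\tilde p,\tilde q)$ for them.

Suppose that $(\tilde p(e),\tilde q(e))$ lies on an attached ray. One of its coordinates is negative, so $x(e)=0$. Move the point to the end of the chain. The negative coordinate stays negative and the other does not increase, so $x$ remains optimal for both sides. We may thus assume that every point lies on a tilted segment.

Each point is now within distance $2m\tau$ of a piece of the frontier described by $\bar d$. Form (3) for $x$ and these pieces. With $\bar d$ in place of $d$, the vector $(\tilde p,\tilde q)$ violates each inequality by at most $4Km\tau=1/(2Y)$. Hence every generator satisfies $\lambda^\top N\bar d\ge-1/2$. This number is an integer, so it is nonnegative. Since $\|\lambda^\top N\|_1\le U$, we also have $\lambda^\top Nd\ge0$.

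Thus (3) is feasible for the original data. It has two variables per inequality, so Megiddo's strongly polynomial algorithm [21] finds a solution $(p,q)$. Then $(x,p,q)$ is a stable outcome.

It remains to check the size of the numbers in Algorithm 1. Each vector $\mathrm{tree}(x)$ is obtained afresh from zero by $O(n)$ evaluations of piecewise linear functions with polynomial-size coefficients. The menu points arise from it by polynomially many bisections. Amounts arise from rank values by polynomially many additions and subtractions. All these numbers have polynomial size. Integrality is inherited from Theorem 5.3. □

## 7 Unbounded Distortion

We now allow arbitrary regular frontiers and assume that $h$ and $f$ take integer values at most $L$. Then $\varepsilon_0\ge1/n$. Put
$$\varepsilon=\frac1{3n},\qquad\eta=\frac\varepsilon2.$$

Without a distortion bound, the midpoint of a price interval is no longer a useful guide. Instead, the algorithm covers a spread by a contract of small capacity that promises each side the end it prefers. It splits such a contract when the two sides together demand more than is feasible.

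**Algorithm 2** Find an $\varepsilon$-equilibrium for integer ranks

```
1: start with an empty list of contracts;
2: loop
3:   compute (x, a, b) by Lemma 2.3 with capacity η;
4:   if a = b then return (x, a);
5:   for each e ∈ E do
6:     if a(e) < b(e) then add the contract (e, a(e), b(e));
7:     if a(e) > b(e) then take a contract (e, l, r) with positive
           amount and replace it by (e, l, b(e)) and (e, a(e), r);
8: end loop
```

Line 7 is well defined by (C2). The analysis tracks the total capacity of the contracts that straddle the unknown price $p^*(e)$.

**Lemma 7.1.** Algorithm 2 stops after $O(n^2L^2)$ iterations.

*Proof.* Let $\xi(e)$ be $\eta$ times the number of contracts $(e,l,r)$ with $l\le p^*(e)<r$. In an iteration, put
$$S=\{a>p^*\},\qquad S'=\{b>p^*\},\qquad s=\chi_{S'}-\chi_S.$$
Lines 6 and 7 change $\xi$ to $\xi+\eta s$.

If $s(e)=1$, then $a(e)\le p^*(e)<b(e)$. By (C1), every contract counted in $\xi(e)$ is used to capacity, so $x(e)\ge\xi(e)$. If $s(e)=-1$, then $b(e)\le p^*(e)<a(e)$. By (C2), every contract in use is counted, so $x(e)\le\xi(e)$. Therefore
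$$\langle\xi,s\rangle\le\langle x,s\rangle.\tag{4}$$

Since $2\varepsilon<\varepsilon_0$, Lemma 2.4 provides a $2\varepsilon$-equilibrium $(z,p^*)$, which we fix for the whole run. Lemma 2.1 gives $x(S)\ge z(S)+\varepsilon|S|$ and $x(S')\le z(S')$. Put $g=z+\eta\mathbf 1$. By (4),
$$\langle\xi-g,s\rangle\le-\varepsilon|S|-\eta(|S'|-|S|)=-\eta(|S|+|S'|).$$
As $\|s\|_2^2\le|S|+|S'|$, we obtain
$$\|\xi+\eta s-g\|_2^2\le\|\xi-g\|_2^2-\eta^2(|S|+|S'|).\tag{5}$$
Initially $\xi=\mathbf 0$, and $\|g\|_2\le2L$. Hence $S\cup S'$ is nonempty in at most $4L^2/\eta^2$ iterations.

For prices below $p^*$, let $\xi'(e)$ be $\eta$ times the number of contracts $(e,l,r)$ with $l<p^*(e)\le r$. Put
$$T=\{a<p^*\},\qquad T'=\{b<p^*\},\qquad s'=\chi_T-\chi_{T'}.$$
The update changes $\xi'$ to $\xi'+\eta s'$. As above, (C1) and (C2) give $\langle\xi',s'\rangle\le\langle x,s'\rangle$.

Fix a $0$-equilibrium $(z',p^*)$. Lemma 2.1 gives $x(T)\le z'(T)-\varepsilon|T|$ and $x(T')\ge z'(T')$. Thus $g'=z'-\eta\mathbf 1$ satisfies
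$$\langle\xi'-g',s'\rangle\le-\eta(|T|+|T'|).$$
The analogue of (5) shows that $T\cup T'$ is nonempty in at most $4L^2/\eta^2$ iterations.

If all four sets are empty, then $a=b=p^*$ and the algorithm stops. This happens within $8L^2/\eta^2+1=288n^2L^2+1$ iterations. □

**Theorem 7.2.** Let $h$ and $f$ take integer values at most $L$, and let all frontiers be regular. An H-optimal stable outcome with an integral allocation can be found with $O(n^2L^2)$ stable allocation computations, each on $O(n^3L^2)$ elements, and one polymatroid intersection computation. For two matroids, the total number of arithmetic operations and evaluations of $h,f,\varphi_e,\varphi_e^{-1}$ is polynomial in $n$.

*Proof.* Each iteration lengthens the list by at most $n$, so Lemma 7.1 gives the bounds on the stable allocation instances. By Lemma 2.4, the returned price vector is $p^*$, and $\mathbf D_h(p^*)\cap\mathbf D_f(q^*)$ is nonempty.

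Viewed on $\bar E$, these two sets are base polytopes of integer polymatroids with the same total rank. Each is a direct sum of minors determined by the order of the weights [15]. Polymatroid intersection therefore finds an integral common point $x$ in strongly polynomial time [10, 15]. The stable outcome $(x,p^*,q^*)$ is H-optimal by Lemma 2.4. For matroids, we have $L\le n$. □
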